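\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\begin{center}
{\Large\bf Thompson Sampling with Parameter $h$ Is Nearly Optimal\\[2pt] for the $(1/h)$-th Moment of Mistakes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Thompson Sampling with parameter $h$ plays each arm with probability proportional to the $h$-th power of its posterior probability of being best. We show that choosing $h$ means choosing an attitude to risk. Take any prior with $K$ independent arms and any horizon $T$, and measure the number of mistakes, plus one, in $L^{1/h}$. The algorithm is then within a factor of order $(K\log T)^{|h-1|}$ of the Bayes-optimal policy, and this order is sharp. In every other $L^\rho$ the worst-case factor is a power of $T$, which we determine. A correction that uses the play counts makes the factor independent of $K$ and $T$. More generally, a rule that sees only the posterior probabilities of being best can be within a constant factor of optimal for an increasing loss $\varphi$ if and only if $\varphi(2n)=O(\varphi(n))$.
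\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner repeatedly plays one of several arms and observes only the arm it played. A play of an arm other than the best is a \emph{mistake}. In the setting of Thompson (1933), the number of mistakes is the number of patients who do not receive the best treatment.

Thompson Sampling (TS) plays each arm with its posterior probability of being best. Thall and Wathen (2007) recommended raising these probabilities to a power, and this has become a standard tuning device in adaptive trials. Ha (2017) called the power $h$ and studied it as a perturbation of TS. That paper shows that logarithmic regret on two Bernoulli arms survives for $h$ between $1/2$ and a bound that depends on the means. It leaves open what a value $h\ne1$ is good for.

For $h=1$ there is now a precise answer. Guha and Munagala (2014) conjectured that, with independent arms, TS makes at most twice the \emph{expected} number of mistakes of any other policy. They proved this for two arms, and Sellke and Valiant (2026) proved it in general. The expectation, however, says little about rare disasters. Fan and Glynn (2021) showed that algorithms optimized for expected regret have heavy regret tails. Simchi-Levi, Zheng and Zhu (2023) found the optimal trade-off between frequentist rates for the mean and the tail. These results do not compare an algorithm with the best policy for a given prior and horizon. Work on risk-averse TS, such as Chang and Tan (2021), treats a different question, in which a risk measure defines the best arm.

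This paper shows that parameter $h$ does for the $(1/h)$-th moment what TS does for the mean, up to a factor whose order we find. It then identifies all losses for which a constant factor can be obtained from the posterior probabilities alone. To our knowledge, such a guarantee was previously known only for losses linear in the mistakes.

Two ingredients come from Sellke and Valiant: deleting one play of a competing policy in each round, and the swapping argument of Lemma 1. Their induction uses additivity of the loss, which we do not have. We replace it by a pathwise comparison, a new inequality between one arm and all the others (Lemma 2), and martingale estimates. We first fix the model and the algorithms.

\subsection{Notation and assumptions}

We use the model of Sellke and Valiant with $K\ge2$ arms. Arm $i$ consists of a hidden real score and a sequence of observations, $Z_i=(S_i,O_{i,1},O_{i,2},\dots)$. The observations lie in a standard Borel space, and the $n$-th play of arm $i$ reveals $O_{i,n}$. Under the prior, $Z_1,\dots,Z_K$ are independent. Their laws are otherwise arbitrary.

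One arm \emph{beats} another if it has a larger score, or the same score and a smaller index. The best arm $I^*$ beats all the others. A stochastic bandit is the case of conditionally i.i.d.\ rewards with mean $S_i$. Bernoulli arms with Beta priors are an example.

\begin{itemize}
\item $A_t$: the arm played in round $t\le T$.
\item $N_t(i)$: the number of plays of arm $i$ before round $t$.
\item $\F_t$: the history before round $t$, with conditional probability $\PP_t$ and expectation $\E_t$.
\item $p_t(i)=\PP_t(I^*=i)$ and $\pi_t(i)=\PP_t(A_t=i)$.
\item $e_t=\one\{A_t\ne I^*\}$, and $M=\sum_{t\le T}e_t$ is the number of mistakes.
\item $M^B$: the number of mistakes of a \emph{benchmark} $B$, which is any policy that knows the prior and $T$.
\item $\|X\|_\rho=(\E X^\rho)^{1/\rho}$ for $X\ge0$ and $\rho>0$. The functional $\|\cdot\|_\rho^{\min(\rho,1)}$ is subadditive.
\end{itemize}

All expectations include the prior. Given $\F_t$, the arms are still independent, and $A_t$ is independent of $Z=(Z_1,\dots,Z_K)$. The positive constants $c,C$ may change from line to line. They never depend on $K$, $T$ or the prior.

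\subsection{Thompson Sampling with parameter $h$}

For $h>0$, the algorithm TS($h$) uses
\[
\pi_t(i)=\frac{p_t(i)^h}{\sum_j p_t(j)^h}.
\]
It is \emph{posterior-only}: $\pi_t$ is a function of $p_1,\dots,p_t$ and $A_1,\dots,A_{t-1}$, and this function does not depend on the prior.

We also need a corrected version. A \emph{loss} is a nondecreasing function $\varphi$ on $\{0,1,2,\dots\}$ with $\varphi(0)=0<\varphi(1)$. It is \emph{doubling} if there is a $D$ with $\varphi(2n)\le D\varphi(n)$ for all $n$. A \emph{weight} for $\varphi$ is a positive sequence $\psi$ such that, for some $r\ge2$,
\begin{equation}\label{weight}
\frac{\psi(n)}{n^{r-1}}\text{ is nonincreasing},\qquad n^2\psi(n)\text{ is nondecreasing},\qquad c\varphi(n)\le\Phi(n):=\sum_{k=1}^n\psi(k)\le C\varphi(n).
\end{equation}
Thus $\psi$ is a smoothed marginal loss. Every doubling loss has a weight (Lemma 5). For $\varphi(n)=n^\rho$ one can take $\psi(n)=n^{\rho-1}$.

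\medskip\noindent\textbf{The corrected rule TS[$\psi$].} Let $\ell_t$ be the arm played most often before round $t$, with ties broken in favour of larger $p_t$. Put
\[
m_t=t-N_t(\ell_t),\qquad q_t=1-p_t(\ell_t),\qquad \gamma_t=\min\Big\{\frac12,\ q_t\,\frac{\psi(t)}{\psi(m_t)}\Big\}.
\]
If $q_t\ge1/2$, draw $A_t$ from $p_t$. Otherwise play $\ell_t$ with probability $1-\gamma_t$, and play each $i\ne\ell_t$ with probability $\gamma_tp_t(i)/q_t$. If $q_t=0$, this means playing $\ell_t$.

\medskip
The rule does not use $T$, and for constant $\psi$ it is TS. For $\psi(n)=n^{1/h-1}$, the quantity $q_t\psi(t)/\psi(m_t)$ exceeds $m_t/t$ exactly when $m_t/t<q_t^h$. So the rule applies the power $h$ to the running proportion of exploratory plays. This feedback resembles the doubly adaptive biased coin of Hu and Zhang (2004). Drawing a challenger from the conditioned posterior is as in Russo (2016).

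\subsection{Main results}

Define the competitive ratio of TS($h$) in $L^\rho$ by
\[
\Lambda=\Lambda(h,\rho,K,T)=\sup\ \frac{\|1+M\|_\rho}{\inf_B\|1+M^B\|_\rho},
\]
where the supremum is over all models with $K$ independent arms.

\medskip\noindent\textbf{Theorem 1.} \emph{Let $h,\rho>0$ and $K,T\ge2$. The following hold with constants depending only on $h$ and $\rho$.}

\emph{(a) If $\rho=1/h$, then}
\[
\Lambda\le C\,(K\log T)^{|h-1|}.
\]
\emph{If also $T\ge K^{\max(6,2h)}$, then $\Lambda\ge c\,(K\log T)^{|h-1|}$.}

\emph{(b) If $\rho\ne1/h$, put $\theta=\min\{h\rho,1/(h\rho)\}<1$. Then}
\[
c\,T^{1-\theta}\le\Lambda\le C\,K^{|h-1|}\,T^{1-\theta}.
\]
\emph{The lower bounds already hold for stochastic bandits with rewards in $[0,1]$ and a unique best mean.}

\medskip\noindent\textbf{Theorem 2.} \emph{For a loss $\varphi$, the following are equivalent.}

\emph{(i) $\varphi$ is doubling.}

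\emph{(ii) There are a posterior-only rule and a constant $C$ such that, for every number of independent arms, every prior and every horizon,}
\[
\E\varphi(M)\le C\inf_B\E\varphi(M^B).
\]
\emph{Under (i), the rule TS[$\psi$] satisfies (ii) for any weight $\psi$. With the weight of Lemma 5, $C$ depends only on $D$. Conversely, (i) follows even if (ii) is required only for three arms and the rule may depend on $T$.}

\medskip\noindent\textbf{Remark 1.} For the root mean square ($\rho=2$), ordinary TS can lose a factor of order $\sqrt T$. TS($1/2$) loses at most a factor of order $\sqrt{K\log T}$. The corrected rule with $\psi(n)=n$ loses at most an absolute constant. In general, $h<1$ is risk-averse and $h>1$ is risk-seeking.

\section{Proof}

We first charge plays of our algorithm to mistakes of the benchmark. Both upper bounds then follow by comparing mistakes with these charges. The lemmas are stated and proved at the end of the paper.

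\subsection{Credits}

Fix a benchmark $B$. By conditioning on its random seed, we may assume that it is deterministic. Run it on the same $Z$ as our algorithm. Call a pair $(i,n)$ a \emph{cell}; it is read by the $n$-th play of arm $i$.

Let $\mathcal L_1$ be the ordered list of the $T$ cells read by $B$. In round $t$, obtain $\mathcal L_{t+1}$ from $\mathcal L_t$ by deleting one cell. If the cell our algorithm reads is in $\mathcal L_t$, delete it. Otherwise delete the last cell. By induction, $\mathcal L_t$ consists of the first $T-t+1$ cells of $\mathcal L_1$ that we have not read before round $t$.

Let $J_t$ be the set of arms appearing in $\mathcal L_t$. The cell $(i,N_t(i)+1)$ lies in $\mathcal L_t$ exactly when $i\in J_t$. Define
\[
d_t(i)=\one\{\,i\in J_t\setminus\{I^*\}\ \text{ or }\ I^*\notin J_t\,\},\qquad s_t=d_t(A_t).
\]
We call $s_t$ the \emph{credit} of round $t$. If $s_t=1$, the deleted cell belongs to an arm other than $I^*$. Each cell is deleted once, so on every sample path
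\begin{equation}\label{budget}
\sum_{t\le T}s_t\le M^B.
\end{equation}

Given $\F_t$, the list $\mathcal L_t$ can be generated by replaying $B$. Cells that we have already read are taken from the history, and the replay stops after $T-t+1$ new cells. Hence, given $\F_t$, for every set $U$ of arms and every $\ell\notin U$:

\begin{quote}
($*$) The event $\{J_t=U\}$ depends only on $(Z_i)_{i\in U}$. So does the event that $\ell\in J_t$ and $U$ is the set of arms appearing in $\mathcal L_t$ before the first cell of $\ell$.
\end{quote}

Lemmas 1 and 2 deduce two inequalities from ($*$). The first is
\begin{equation}\label{SV}
\sum_ip_t(i)\,\E_td_t(i)\ge\frac12\Big(1-\sum_ip_t(i)^2\Big).
\end{equation}
For the second, fix an $\F_t$-measurable arm $\ell$. Put $\alpha=\PP_t(I^*\ne\ell,\ d_t(\ell)=1)$ and $\beta_i=\PP_t(I^*=\ell,\ d_t(i)=1)$. Then
\begin{equation}\label{rest}
\alpha+\sum_{i\ne\ell}p_t(i)\beta_i\ge p_t(\ell)\,(1-p_t(\ell)).
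\end{equation}
This inequality records whether credit is earned when $\ell$ is best or when it is not. A nonlinear loss values these two situations differently.

\subsection{Upper bounds in Theorem 1}

Write $\|\cdot\|=\|\cdot\|_\rho$, $\kappa=K^{|h-1|}$ and $R=\|1+M^B\|$. Set $\theta=1$ when $\rho=1/h$. The conditional means of $e_t$ and $s_t$ given $\F_t$ and $Z$ are
\[
\xi_t=1-\pi_t(I^*),\qquad \sigma_t=\sum_i\pi_t(i)d_t(i).
\]
Let $\Xi=\sum_t\xi_t$ and $\Gamma=\sum_t\sigma_t$. Lemma 3 and \eqref{budget} give
\begin{equation}\label{comp}
\|1+M\|\le C\|1+\Xi\|,\qquad \|\Gamma\|\le CR.
\end{equation}

Let $j_t$ maximize $p_t$, and put $u_t=1-p_t(j_t)$. Define
\[
v_t=1\Big/\sum_ip_t(i)^h\quad\text{if }h\le1,\qquad\qquad v_t=1/\kappa\quad\text{if }h>1.
\]
In both cases $1/\kappa\le v_t\le1$. Moreover, for every set $U$ of arms,
\begin{equation}\label{power}
\pi_t(U)\ge v_t\,p_t(U)^h,\qquad 1-\pi_t(j_t)\le C\kappa v_tu_t^h.
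\end{equation}
For $h\le1$, these follow from $p_t(U)^h\le\sum_{i\in U}p_t(i)^h\le\kappa p_t(U)^h$. For $h>1$, use $p_t(U)^h/\kappa\le\sum_{i\in U}p_t(i)^h\le p_t(U)^h$. The normalizing sum is then at most $1$, and it is at least $2^{-h}$ when $u_t\le1/2$. When $u_t>1/2$, the second inequality of \eqref{power} is trivial.

We also have
\begin{equation}\label{stable}
\PP_t(I^*\ne j_s\text{ for some }s\ge t)\le3u_t.
\end{equation}
Indeed, the nonnegative martingale $1-p_s(j_t)$, $s\ge t$, reaches $1/2$ with probability at most $2u_t$ (Fact 6). If it stays below $1/2$, then $j_s=j_t$ throughout. Finally, $\PP_t(I^*\ne j_t)=u_t$.

\medskip\noindent\textbf{Different cases of a round.}
Rounds with $u_t=0$ have $\xi_t=0$ almost surely and can be ignored. Put $D_t=\sum_ip_t(i)d_t(i)\in[0,1]$. By \eqref{power},
\begin{equation}\label{sigma}
\sigma_t\ge v_tD_t^h.
\end{equation}
We claim that every remaining round satisfies at least one of
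\[
\text{(I)}\quad\PP_t(I^*\ne j_t,\ D_t\ge1/2)\ge u_t/4,\qquad\qquad\text{(II)}\quad\PP_t(D_t\ge u_t/8)\ge1/8.
\]
Take $\ell=j_t$ in \eqref{rest}. There are three cases.

1. Suppose $u_t\ge1/2$. Then $\sum_ip_t(i)^2\le1/2$, so \eqref{SV} gives $\E_tD_t\ge1/4$. Hence $\PP_t(D_t\ge1/8)\ge1/8$, and (II) holds.

2. Suppose $u_t<1/2$ and $\alpha\ge u_t/4$. Since $d_t(j_t)=1$ implies $D_t\ge1/2$, (I) holds.

3. Suppose $u_t<1/2$ and $\alpha<u_t/4$. By \eqref{rest}, the variable $\sum_{i\ne j_t}p_t(i)d_t(i)\in[0,u_t]$ has conditional mean at least $u_t/4$. It is therefore at least $u_t/8$ with probability at least $1/8$, and (II) holds.

Say that a round has type I if (I) holds, and type II otherwise. For each $k\ge0$ and each type, form the \emph{group} $G$ of rounds of that type with
\[
\varepsilon/2<u_t\le\varepsilon,\qquad \varepsilon=2^{-k}.
\]
The event $\{t\in G\}$ is in $\F_t$. Let $V_G$, $\Xi_G$ and $\Gamma_G$ be the sums of $v_t$, $\xi_t$ and $\sigma_t$ over $G$. All applications of Lemma 4 below use the weights $v_t\one\{t\in G\}$.

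\emph{Mistakes in a group.} By \eqref{power} and $\kappa v_t\ge1$,
\[
\xi_t\le1-\pi_t(j_t)+\one\{I^*\ne j_t\}\le C\kappa v_t\big(u_t^h+\one\{I^*\ne j_t\}\big).
\]
Lemma 4 and \eqref{stable} give
\[
\|\Xi_G\|\le C\kappa\,(\varepsilon^h+\varepsilon^{1/\rho})\,\|V_G\|.
\]

\emph{Credits in a group.} For type I, apply Lemma 4 to the events $\{I^*\ne j_t,\ D_t\ge1/2\}$. Its hypotheses hold by (I) and \eqref{stable}. With \eqref{sigma}, this gives $\|\Gamma_G\|\ge c\,\varepsilon^{1/\rho}\|V_G\|$. For type II, apply Lemma 4 with $\delta=1$ to the events $\{D_t\ge u_t/8\}$. This gives $\|\Gamma_G\|\ge c\,\varepsilon^h\|V_G\|$.

Let $y_k=2^{-k\max(h,1/\rho)}$. The smaller of $\varepsilon^h$ and $\varepsilon^{1/\rho}$ is $y_k$, and the larger is $y_k^\theta$. Since $V_G\le T$, both types satisfy
\begin{equation}\label{group}
\|\Xi_G\|\le C\kappa\,y_k^\theta\min\big\{T,\ \|\Gamma_G\|/y_k\big\}.
\end{equation}

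\medskip\noindent\textbf{Final bound.}
Suppose first that $\theta<1$. By \eqref{comp}, the right side of \eqref{group} is at most $C\kappa\min\{Ty_k^\theta,Ry_k^{\theta-1}\}$. The minimum is at most $T^{1-\theta}R^\theta$, and it decays geometrically on both sides of $y_k=R/T$. Subadditivity of $\|\cdot\|^{\min(\rho,1)}$ gives $\|\Xi\|\le C\kappa T^{1-\theta}R^\theta$. Since $R\ge1$, \eqref{comp} proves the upper bound in (b).

Now let $\theta=1$ and $L=\lceil\rho\log_2T\rceil$, so that $y_L\le1/T$. The groups with $k\ge L$ contribute at most $C\kappa$ to $\|\Xi\|$, by another geometric sum. Each of the other $2L$ groups satisfies $\E\Xi_G^\rho\le C\kappa^\rho\E\Gamma_G^\rho$. Summing over these groups,
\[
\E\Big(\sum_G\Xi_G\Big)^\rho\le(2L)^{(\rho-1)_+}\sum_G\E\Xi_G^\rho
\le C\kappa^\rho(2L)^{(\rho-1)_+}\,\E\sum_G\Gamma_G^\rho
\le C\kappa^\rho(2L)^{|\rho-1|}\,\E\Gamma^\rho.
\]
As $|\rho-1|/\rho=|h-1|$, \eqref{comp} proves the upper bound in (a).

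\subsection{Lower bounds in Theorem 1}

Since $\Lambda\ge1$, we may assume that $T$ exceeds a constant depending on $h$ and $\rho$. In (a), this uses that a bound on $T$ also bounds $K$. The case $h=\rho=1$ needs no argument. We use the following consequence of Chebyshev's inequality: a sum of independent indicators with mean $\mu$ is at least $\mu/2$ with probability at least $1-4/\mu$.

In Cases 1 and 2, arm 1 always pays $1/2$ and arms $3,\dots,K$ always pay $0$. Arm 2 has a hidden bit $b$ with $\PP(b=1)=\varepsilon$.

\medskip\noindent\textbf{Case 1: $h\rho>1$.}
Arm 2 always pays $b$, and $\varepsilon=\frac12(2T)^{-1/h}$. A benchmark that starts with arm 2 makes at most one mistake. Until TS($h$) tries arm 2, we have $\pi_t(2)\le(2\varepsilon)^h=1/(2T)$. So $\PP(M=T)\ge\varepsilon/2$, and $\Lambda\ge cT^{1-1/(h\rho)}$.

\medskip\noindent\textbf{Case 2: $h\rho<1$.}
On each play, arm 2 pays $b$ with probability $1/(4T)$ and pays $1/2$ otherwise. Take $\varepsilon=\frac12T^{-\rho}$. Always playing arm 1 gives $\|1+M^B\|\le C$.

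With probability at least $3/8$, we have $b=0$ and the first $T$ rewards of arm 2 all equal $1/2$. On this event $p_t(2)=\varepsilon$ in every round. So $M$ is conditionally binomial with mean at least $T\varepsilon^h/2$. Hence $\Lambda\ge cT^{1-h\rho}$.

\medskip\noindent\textbf{Case 3: $h\rho=1$ and $h<1$.}
Put $L=\lfloor\frac12\log_2T\rfloor$, $\eta=1/(4T)$ and $\lambda=K2^{-L}$. Since $K\le T^{1/6}$, we may assume $K^2L2^{-L}\le1/4$.

Arm 1 pays $0$ with a hidden probability $\delta$, and pays $1/2+\eta$ otherwise. The prior gives $\delta=2^{-k}$ mass $2^{-k\rho}$ for $L\le k\le2L$. The remaining mass, at least $1/2$, is on $\delta=0$. Each arm $i\ge2$ has a hidden $\zeta_i$, uniform on $(0,1)$. It pays $1/2+\eta\zeta_i$ with probability $\lambda$, which reveals $\zeta_i$, and pays $1/2$ otherwise. Arm 1 is best exactly when $\delta=0$.

The benchmark plays arm 1 until it pays $0$. It then plays each other arm until $\zeta_i$ is revealed, and afterwards plays the best arm. It makes no mistakes if $\delta=0$. If $\delta=2^{-k}$, its mistakes are bounded by a sum of geometric variables with $L^\rho$ norm at most $C(2^k+K/\lambda)\le C2^k$. Thus $\|1+M^B\|\le CL^h$.

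Now run TS($h$) and condition on $\delta=0$. Consider a round $2^L<t\le4^L$ before which no $\zeta_i$ has been revealed. Choose $k$ with $t\le2^k<2t$. Bayes' formula gives
\[
1-p_t(1)\ge2^{-k\rho}(1-2^{-k})^t\ge(2t)^{-\rho}/4.
\]
The other $K-1$ arms share this probability equally. Since $\kappa\le t$, it follows that $1-\pi_t(1)\ge c_0\kappa/t$ for a constant $c_0\in(0,1]$.

Generate the actions from independent uniform variables $\omega_t$, so that $A_t\ne1$ exactly when $\omega_t\le1-\pi_t(1)$. The number of $t\in(2^L,4^L]$ with $\omega_t\le c_0\kappa/t$ has mean $\mu\in[c\kappa L,\kappa L]$. It is at least $m=\lfloor\mu/2\rfloor$ with probability at least $3/4$. The first $m$ plays of arms $i\ge2$ reveal some $\zeta_i$ with probability at most $m\lambda\le1/4$. So $M\ge m$ with conditional probability at least $1/2$. Hence
\[
\Lambda\ge c\kappa L^{1-h}=c(KL)^{1-h}.
\]

\medskip\noindent\textbf{Case 4: $h\rho=1$ and $h>1$.}
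Arm 1 always pays $1/8$. Fix distinct $r_2,\dots,r_K\in[1/2,1]$. Each arm $i\ge2$ is \emph{active} with probability $1/K$. An active arm pays $r_i$ or $0$ with equal probability, and an inactive arm always pays $0$.

The benchmark plays each arm $i\ge2$ exactly $\lceil\log_2T\rceil$ times. It then commits to the arm that has paid the largest positive reward, or to arm 1 if there is none. This choice is wrong with probability at most $1/T$. Since $\rho<1$, we get $\|1+M^B\|\le CK\log T$.

For $i\ge2$ and $1\le k\le(\log_2T)/(2h)$, let $E_{i,k}$ be the event that $i$ is the only active arm and its first positive reward is its $(k+1)$-th. These events are disjoint, and $\PP(E_{i,k})\ge2^{-k-1}/(eK)$.

On $E_{i,k}$, every round with $N_t(i)=k$ has $p_t(1)\ge1/e$ and $p_t(i)\le2^{-k}/(K-1)$. In such a round,
\[
\pi_t(i)\le\frac1{2w_k},\qquad\text{where }w_k=\frac12\Big(\frac{2^kK}{6}\Big)^h\le\frac T2.
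\]
So, with conditional probability at least $1/2$, there is no $(k+1)$-th play of arm $i$ within $\lfloor w_k\rfloor$ rounds of the $k$-th. In that case $M\ge\min\{\lfloor w_k\rfloor,T-k\}$, and so $1+M\ge w_k$. Therefore
\[
\E(1+M)^\rho\ge c\sum_{i,k}\frac{2^{-k}}K\,w_k^\rho\ge cK\log T.
\]
This gives $\Lambda\ge c(K\log T)^{h-1}$ and completes the proof of Theorem 1. \hfill$\square$

\subsection{Doubling is sufficient in Theorem 2}

Let $\varphi$ be doubling, and run TS[$\psi$] with a weight $\psi$. By \eqref{weight}, it is enough to show $\E\Phi(M)\le C\E\Phi(M^B)$. The first condition in \eqref{weight} gives
\begin{equation}\label{reg}
n\psi(n)\le r\Phi(n),\qquad x\psi(x)(n/x)^r\le n\psi(n)\quad\text{for }x\ge n\ge1.
\end{equation}

Call round $t$ \emph{settled} if $q_t<1/2$. We use two counting facts. If $I^*=\ell_t$, exactly $m_t-1$ mistakes were made before round $t$. If $I^*\ne\ell_t$, at least $(t-1)/2$ were made, because $N_t(I^*)\le N_t(\ell_t)$. Define
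\[
W_t=\begin{cases}e_t\,\psi(m_t)&\text{if round $t$ is settled and }I^*=\ell_t,\\ e_t\,\psi(t)&\text{otherwise.}\end{cases}
\]

\medskip\noindent\textbf{Step 1: from the loss to weighted mistakes.}
Call a mistake \emph{exceptional} if it occurs in an unsettled round with $I^*=\ell_t$, and \emph{ordinary} otherwise. Suppose the $x$-th mistake is ordinary and occurs in round $t$. Then either $W_t=\psi(x)$, or $W_t=\psi(t)$ with $t/2\le x\le t$. In both cases $\psi(x)\le4W_t$, by \eqref{weight}.

Fix $x$, and let $\tau$ be the first unsettled round with $m_\tau=x$. An exceptional $x$-th mistake can only occur in an unsettled round with $m_t=x$. So it requires $\tau\le T$, and it cannot occur before $\tau$.

On $\{\tau\le T\}$, condition on $\F_\tau$. With probability at least $1/2$, we have $I^*=i$ for some $i\ne\ell_\tau$. There are then two possibilities.
\begin{itemize}
\item If $N_\tau(i)<N_\tau(\ell_\tau)$, the $x$-th mistake occurred before $\tau$, so it was ordinary.
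\item If $N_\tau(i)=N_\tau(\ell_\tau)$, exactly $x-1$ mistakes have occurred, and the tie-breaking rule gives $p_\tau(i)\le1/2$. With probability at least $1/2$, round $\tau$ is the $x$-th mistake, and it is ordinary.
\end{itemize}
Hence $\PP(\tau\le T)\le4\,\PP(\text{there is an ordinary $x$-th mistake})$. It follows that
\begin{equation}\label{step1}
\E\Phi(M)=\sum_x\psi(x)\PP(M\ge x)\le5\sum_x\psi(x)\PP(\text{there is an ordinary $x$-th mistake})\le20\,\E\sum_tW_t.
\end{equation}

\medskip\noindent\textbf{Step 2: from weighted mistakes to weighted credits.}
Put
\[
g_t=\psi(t)\one\{I^*\ne\ell_t\}+\psi(m_t)\one\{I^*=\ell_t\ne A_t\}+2q_t\psi(t).
\]
We claim that
\begin{equation}\label{step2}
\E_tW_t\le8\,\E_t[g_ts_t].
\end{equation}
In an unsettled round, $\E_tW_t=\psi(t)(1-\sum_ip_t(i)^2)$ and $g_t\ge\psi(t)$. So \eqref{SV} proves the claim. If $q_t=0$, then $W_t=0$ almost surely.

It remains to treat $0<q_t<1/2$. Here
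\[
\E_tW_t\le\gamma_t\psi(m_t)+q_t\psi(t)\le2q_t\psi(t).
\]
On $\{I^*=\ell_t\ne A_t\}$ we have $g_t\ge\max\{\psi(m_t),2q_t\psi(t)\}=q_t\psi(t)/\gamma_t$. Apply \eqref{rest} with $\ell=\ell_t$, and use $\gamma_t\le1/2$:
\[
\E_t[g_ts_t]\ge\psi(t)(1-\gamma_t)\alpha+\frac{q_t\psi(t)}{\gamma_t}\sum_{i\ne\ell_t}\frac{\gamma_tp_t(i)}{q_t}\beta_i\ge\frac{\psi(t)}2\,q_t(1-q_t)\ge\frac{q_t\psi(t)}4.
\]
This proves \eqref{step2}.

\medskip\noindent\textbf{Step 3: from weighted credits to the benchmark's loss.}
For integers $x\ge1$, define
\[
Q_x=\max\Big\{\one\{3M\ge x\},\ \max_{t\le T}\PP_t(3M\ge x)\Big\}.
\]
This is nonincreasing in $x$. Let $r'=r/(r-1)$ and $H=\sum_x\psi(x)Q_x^{r'}$. Doob's inequality (Fact 6) gives $\E Q_x^{r'}\le r^{r'}\PP(3M\ge x)$. Since $\Phi$ is doubling,
\begin{equation}\label{doob}
\E H\le r^{r'}\E\Phi(3M)\le C\,\E\Phi(M).
\end{equation}

If $t\ge2$ and $I^*\ne\ell_t$, then $M\ge\lceil(t-1)/2\rceil\ge t/3$. So for $t\ge2$, both $\one\{I^*\ne\ell_t\}$ and $q_t$ are at most $Q_t$. If $I^*=\ell_t\ne A_t$, then round $t$ is the $m_t$-th mistake. These values of $m_t$ are therefore distinct, and they satisfy $Q_{m_t}=1$.

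Write $n=M^B$. By \eqref{budget}, $\sum_tg_ts_t$ splits into four sums, with the last term of $g_t$ counted twice. Each has the form
\[
\sum_{x\in X}a_x\psi(x),\qquad |X|\le n,\qquad 0\le a_x\le1,\qquad a_x\le Q_x\ \text{ for }x\ge2,
\]
where $X$ is a set of positive integers. Such a sum vanishes if $n=0$. Otherwise it is at most $\Phi(n)+\sup_{x>n}n\psi(x)Q_x$.

For $a,b\ge0$ and $\epsilon>0$ we have $ab\le\epsilon a^{r'}+\epsilon^{1-r}b^r$. Together with \eqref{reg}, this gives, for $x>n$,
\[
n\psi(x)Q_x=x\psi(x)\cdot Q_x\cdot\frac nx\le\epsilon r\,\Phi(x)Q_x^{r'}+\epsilon^{1-r}r\,\Phi(n)\le\epsilon rH+\epsilon^{1-r}r\,\Phi(n).
\]
The last step uses that $Q$ is nonincreasing. Combining this with \eqref{step1}, \eqref{step2} and \eqref{doob},
\[
\E\Phi(M)\le C\epsilon\,\E\Phi(M)+C(1+\epsilon^{1-r})\,\E\Phi(M^B).
\]
The left side is finite because $M\le T$. Taking $\epsilon=1/(2C)$ proves (ii). All constants depend only on $D$, $r$ and the constants in \eqref{weight}.

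\subsection{Doubling is necessary in Theorem 2}

Suppose a posterior-only rule, possibly depending on $T$, satisfies (ii) for three arms. Fix $n\ge1$ and $T=7n$.

One arm, the \emph{blank} arm, has score $1$ and reveals nothing. Each of the other two has score $0$ with probability $1/\sqrt3$, and otherwise has a score uniform on $(2,3)$. For each of these two arms, the $n$-th play reveals whether its score is $0$, and the $2n$-th play reveals the score. All other plays reveal nothing. The three positions of the blank arm give three priors.

The benchmark plays the two informative arms $n$ times each. If both scores are positive, it plays them $n$ more times each. It then knows the best arm. In every case $M^B\le2n$.

Under all three priors, $p_t=(1/3,1/3,1/3)$ until some arm has been played $n$ times. Up to that point, the actions of the rule have the same law under the three priors and are independent of $Z$. So under one of the priors, the blank arm is the first to reach $n$ plays with probability at least $1/3$. Independently, both informative arms have positive scores with probability $(1-1/\sqrt3)^2>1/6$.

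Condition on these two events. Until an informative arm reaches $2n$ plays, the actions are independent of which of the two is better. If neither reaches $2n$ plays, the blank arm is played more than $3n$ times. Otherwise, the first to do so is the worse one with probability $1/2$, and then $M\ge n+2n$. Thus $\PP(M\ge3n)\ge1/36$, and
\[
\varphi(3n)\le36C\,\varphi(2n)\qquad\text{for all }n\ge1.
\]
For $k\ge9$ we have $3\lfloor k/2\rfloor\ge4k/3$. Three applications therefore give $\varphi(2k)\le(36C)^3\varphi(k)$. The finitely many smaller $k$ are covered by $\varphi(1)>0$. So $\varphi$ is doubling. \hfill$\square$

\section*{Further remarks about results}

1. \emph{A risk parameter is unavoidable.} Let $\rho_1<\rho_2$, let $T$ be large, and put $n=\lfloor T^{(1-\rho_1/\rho_2)/2}\rfloor$. Take two arms, with arm 2 best with probability $T^{-\rho_1}/2$. Nothing is revealed until the $n$-th play of arm 2, which reveals the best arm. The optimal values of $\|1+M\|_{\rho_1}$ and $\|1+M\|_{\rho_2}$ are at most $C$ and $n+1$. A policy that makes $n$ plays of arm 2 with probability at least $1/2$ has $\|M\|_{\rho_1}\ge cn$. Any other policy has $\|M\|_{\rho_2}\ge cn^2$. So every policy, even one that knows the prior and $T$, loses a factor $cn$ for one of the two criteria.

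2. \emph{Tail probabilities.} For $x>0$, the loss $\min(n/x,1)^\rho$ is doubling with $D=2^\rho$. The corresponding rule therefore satisfies, for every $a\ge1$,
\[
\PP(M\ge x)\le C_\rho\Big(\inf_B\PP(M^B\ge x/a)+a^{-\rho}\Big),
\]
with $C_\rho$ independent of $x$.

3. \emph{Scope.} The theorems concern mistakes. If the prior keeps the gaps of all suboptimal arms in $[\delta,A\delta]$, the pseudo-regret lies between $\delta M$ and $A\delta M$. The upper bounds in $L^\rho$ then carry over to pseudo-regret, measured in units of $\delta$, with an extra factor $A$. We make no claim about regret for general gaps. The constants are not optimized, and for the linear loss our argument does not recover the factor $2$ of Sellke and Valiant.

\section*{Facts and theorems used in analysis}

In Lemmas 1 and 2 we condition on $\F_t$ and drop the index $t$.

\medskip\noindent\textbf{Lemma 1 (after Sellke and Valiant).} \emph{Inequality \eqref{SV} holds.}

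\noindent\emph{Proof.} Let $Z'$ be an independent copy of $Z$, with best arm $I'$. Compute $J$ and $d$ from $Z$. The left side of \eqref{SV} is the probability of $F=\{d(I')=1\}$. Let $E$ be the event that $I'\ne I^*$ and the best arm of $Z'$ beats the best arm of $Z$, each with the score from its own copy. By symmetry, $\PP(E)$ is the right side of \eqref{SV}.

Exchange $Z_i$ and $Z_i'$ for all $i\notin J$. By ($*$), this map keeps $J$ fixed and is a measure-preserving involution. On $E\setminus F$ we have $I'\notin J$. After the exchange, the best arm of the two copies therefore lies in $Z$ and outside $J$, so $F$ holds and $E$ fails. Hence $\PP(E\setminus F)\le\PP(F\setminus E)$, which gives $\PP(E)\le\PP(F)$. \hfill$\square$

\medskip\noindent\textbf{Lemma 2 (one arm against the rest).} \emph{Inequality \eqref{rest} holds.}

\noindent\emph{Proof.} For a set $U$ not containing $\ell$, let $H_U$ be the event that $\ell\in J$ and $U$ is the set of arms appearing before $\ell$ in the list. Let $F_U$ be the event that some arm outside $U\cup\{\ell\}$ beats $\ell$. By ($*$), $H_U$ and $F_U$ depend on disjoint sets of arms, so they are independent. Also $\PP(F_U)\ge\sum_{i\notin U\cup\{\ell\}}p(i)$. On $H_U\cap F_U$ we have $I^*\ne\ell$ and $d(\ell)=1$. Therefore
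\[
\alpha\ge\sum_U\PP(H_U)\sum_{i\notin U\cup\{\ell\}}p(i)\ge\sum_{i\ne\ell}p(i)\,\PP(\ell\in J,\ i\notin J).
\]
If $I^*=\ell$ and $d(i)=0$ for some $i\ne\ell$, then $\ell\in J$ and $i\notin J$. So $\PP(\ell\in J,\ i\notin J)\ge p(\ell)-\beta_i$. Substituting gives \eqref{rest}. \hfill$\square$

\medskip
The next lemma is a compensator inequality of classical type; see Burkholder (1973). We include a proof.

\medskip\noindent\textbf{Lemma 3.} \emph{Let $(\mathcal G_t)$ be a filtration. Let $x_t\in[0,1]$ be $\mathcal G_{t+1}$-measurable, and let $y_t=\E[x_t\mid\mathcal G_t]$. Put $X=\sum_{t\le T}x_t$ and $Y=\sum_{t\le T}y_t$. For every $\rho>0$, the quantities $\|1+X\|_\rho$ and $\|1+Y\|_\rho$ are within a factor $C_\rho$ of each other.}

\noindent\emph{Proof.} Let $V_t=1+\sum_{s<t}(x_s+y_s)$ and $V=V_{T+1}$. Since $V_{t+1}\le3V_t$ and $V_t$ is $\mathcal G_t$-measurable,
\[
\E V^\rho\le1+C\,\E\sum_tV_t^{\rho-1}(x_t+y_t)=1+2C\,\E\sum_tV_t^{\rho-1}x_t.
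\]
If $\rho\ge1$, H\"older's inequality bounds the last expectation by $\|V\|_\rho^{\rho-1}\|X\|_\rho$. If $\rho<1$, then $V_t\ge\frac12(1+\sum_{s\le t}x_s)$, so the last sum is at most $2(1+X)^\rho/\rho$. In both cases $\|V\|_\rho\le C\|1+X\|_\rho$. The same argument works with $y_t$ in place of $x_t$. Since $V=1+X+Y$, the claim follows. \hfill$\square$

\medskip\noindent\textbf{Lemma 4.} \emph{For $t\le T$, let $v_t\in[0,1]$ be $\F_t$-measurable and let $E_t$ be any event. Put $V=\sum_tv_t$ and $X=\sum_tv_t\one_{E_t}$. Let $\delta>0$, and suppose that on $\{v_t>0\}$,}
\[
\PP_t(E_s\text{ holds and }v_s>0\text{ for some }s\ge t)\le3\delta.
\]
\emph{Then $\|X\|_\rho\le(3\delta)^{1/\rho}\|V\|_\rho$. If also $\PP_t(E_t)\ge\delta/8$ on $\{v_t>0\}$, then $\|X\|_\rho\ge c_\rho\,\delta^{1/\rho}\|V\|_\rho$.}

\noindent\emph{Proof.} Let $V_t=\sum_{s\le t}v_s$. Let $Y$ be the value of $V_t$ at the last $t$ for which $E_t$ holds and $v_t>0$, with $Y=0$ if there is none. Then $X\le Y$. For $x\ge0$, apply the hypothesis at the first $t$ with $V_t>x$. This gives $\PP(Y>x)\le3\delta\,\PP(V>x)$, so $\E Y^\rho\le3\delta\,\E V^\rho$. The first claim follows.

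For the second, let $W=\sum_t\one_{E_t}(V_t^\rho-V_{t-1}^\rho)$. Then $\E W\ge\delta\,\E V^\rho/8$. If $\rho\le1$, concavity gives $W\le X^\rho$, because the partial sums of $X$ are at most those of $V$. If $\rho>1$, then $W\le\rho XY^{\rho-1}$. H\"older's inequality then gives $\E W\le\rho\|X\|_\rho(3\delta\,\E V^\rho)^{1-1/\rho}$. Both cases give the claim. \hfill$\square$

\medskip\noindent\textbf{Lemma 5.} \emph{Let $\varphi$ be doubling with constant $D$, and put $r=2+\log_2D$. Then}
\[
\psi(n)=\sum_{y\ge1}\frac{\varphi(y)-\varphi(y-1)}{y}\,\min\Big\{\Big(\frac ny\Big)^{r-1},\Big(\frac yn\Big)^2\Big\}
\]
\emph{is a weight for $\varphi$, with $\varphi(n)/r\le\Phi(n)\le(2+2D)\varphi(n)$.}

\noindent\emph{Proof.} Each summand has the two monotonicity properties in \eqref{weight}. Consider
\[
\frac1y\sum_{k\le n}\min\{(k/y)^{r-1},(y/k)^2\}.
\]
This lies in $[1/r,2]$ when $y\le n$, and it is at most $(n/y)^r$ when $y>n$. Hence
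\[
\frac{\varphi(n)}r\le\Phi(n)\le2\varphi(n)+\sum_{j\ge0}2^{-jr}\varphi(2^{j+1}n)\le(2+2D)\varphi(n).
\]
In particular $\psi$ is finite, and it is positive because $\varphi(1)>0$. \hfill$\square$

\medskip\noindent\textbf{Fact 6 (Doob's inequalities).} \emph{Let $X_1,\dots,X_n$ be a nonnegative martingale. Then $\PP(\max_kX_k\ge a)\le\E X_1/a$ for $a>0$. For $b>1$, $\E\max_kX_k^b\le(\frac b{b-1})^b\,\E X_n^b$.}

\section*{References}

\noindent D. L. Burkholder. Distribution function inequalities for martingales. \emph{Annals of Probability} 1 (1973), 19--42.

\smallskip\noindent J. Q. L. Chang and V. Y. F. Tan. A unifying theory of Thompson sampling for continuous risk-averse bandits. arXiv:2108.11345, 2021.

\smallskip\noindent L. Fan and P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.

\smallskip\noindent S. Guha and K. Munagala. Stochastic regret minimization via Thompson sampling. \emph{Conference on Learning Theory}, 2014.

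\smallskip\noindent Q. Ha. A study of Thompson Sampling with Parameter h. arXiv preprint, October 2017.

\smallskip\noindent F. Hu and L.-X. Zhang. Asymptotic properties of doubly adaptive biased coin designs for multitreatment clinical trials. \emph{Annals of Statistics} 32 (2004), 268--301.

\smallskip\noindent D. Russo. Simple Bayesian algorithms for best arm identification. arXiv:1602.08448, 2016.

\smallskip\noindent M. Sellke and G. Valiant. Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389, 2026.

\smallskip\noindent D. Simchi-Levi, Z. Zheng and F. Zhu. Regret distribution in stochastic bandits: optimal trade-off between expectation and tail risk. arXiv:2304.04341, 2023.

\smallskip\noindent P. F. Thall and J. K. Wathen. Practical Bayesian adaptive randomisation in clinical trials. \emph{European Journal of Cancer} 43 (2007), 859--866.

\smallskip\noindent W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika} 25 (1933), 285--294.

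\end{document}
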